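\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title[A hybrid algorithm beyond the contraction threshold]{On the strong convergence of a perturbed hybrid algorithm beyond the contraction threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T$ be a nonexpansive self-mapping of a closed convex set $Q$ in a real Hilbert space, with a fixed point, and let $f$ and $F$ be Lipschitz mappings. The iteration
\[
x_{n+1}=\beta_nx_n+(1-\beta_n)P_Q\big(\alpha_nf(x_n)+(I-\alpha_nF)Tx_n+e_n\big)
\]
is known to solve the variational inequality for $F-f$ on $\Fix(T)$ when the Lipschitz constant $\alpha$ of $f$ is smaller than the monotonicity constant $\eta$ of $F$. We ask which pairs $(f,F)$ make it converge for every $T$. We prove strong convergence whenever a modulus $\sigma_b\ge\eta-\alpha$ is positive, where $b=\liminf\beta_n/\alpha_n$. For affine pairs we compute $\sigma_b$ and show that, when $\beta_n/\alpha_n\to b$, its inverse is the exact error constant and its positivity is necessary for convergence in finite dimension. In Moudafi's method the norm of the linear part of $f$ is thus replaced by a restricted numerical radius, which can be half as large. For nonlinear pairs on a compact set, we characterize convergence that persists under approximation of $T$.
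\end{abstract}
\maketitle

\section{Introduction}

We fix a real Hilbert space $\HH\neq\{0\}$ and two Lipschitz mappings $f,F:\HH\to\HH$, and we put $g=F-f$. We write $\alpha$ for the Lipschitz constant of $f$, and $\eta$ and $\mu$ for the largest real numbers such that $F-\eta I$ and $g-\mu I$ are monotone. The letter $Q$ denotes a nonempty closed convex subset of $\HH$, with metric projection $P_Q$, and $T:Q\to Q$ denotes a nonexpansive mapping with $C:=\Fix(T)\ne\emptyset$. The problem
\begin{equation}
\text{find }q\in C\text{ with }\langle g(q),x-q\rangle\ge0\text{ for every }x\in C\tag{VIP}
\end{equation}
has exactly one solution $q^*$ as soon as $\mu>0$. We study the algorithm
\begin{equation}
x_{n+1}=\beta_nx_n+(1-\beta_n)P_Q\big(\alpha_nf(x_n)+(I-\alpha_nF)Tx_n+e_n\big),\tag{HPA}
\end{equation}
where $x_0\in Q$, the $e_n\in\HH$ are errors, and the controls $\alpha_n\in(0,1]$ and $\beta_n\in[0,1]$ always satisfy
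\begin{enumerate}
\item[(C1)] $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\limsup\beta_n<1$.
\end{enumerate}

The earliest instances of (HPA) have $\beta_n=0$ and $e_n=0$. Halpern \cite{Hal} treated $F=I$ with $f$ constant in 1967, and Wittmann \cite{Wit} weakened the conditions on $\{\alpha_n\}$ in 1992. In 2000, Moudafi \cite{Mou} allowed $f$ to be a contraction, which gives the viscosity method
\begin{equation}\label{mou}
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n .
\end{equation}
In 2004, Xu \cite{Xu04} obtained its strong convergence under
\begin{enumerate}
\item[(C2)] $\alpha_{n+1}/\alpha_n\to1$ or $\sum|\alpha_{n+1}-\alpha_n|<\infty$.
\end{enumerate}
Suzuki \cite{Suz} extended the method to Meir--Keeler contractions in 2007.

A second line of work begins with Yamada \cite{Yam}, who took $f=0$ and $F$ strongly monotone. The two lines were joined by Marino and Xu \cite{MX} for linear $F$, by Tian \cite{Tia} for nonlinear $F$, and by Ceng, Ansari and Yao \cite{CAY} for general $Q$. In 2021, May and BinAli \cite{MB} introduced (HPA). Assuming $\alpha<\eta$, they proved that $x_n\to q^*$ when the errors are summable or $o(\alpha_n)$, and either $\liminf\beta_n>0$, or (C2) holds together with a similar condition on $\{\beta_n\}$. They treat $\alpha=\eta$ as a limit case, by regularization.

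These results all use a contraction property of a single step. Recent work on rates \cite{FL} and on parameter thresholds \cite{Sul} for viscosity methods also takes $f$ to be a contraction. Yet $\alpha<\eta$ is much stronger than $\mu>0$. The latter condition would suffice if $f$ were evaluated at $Tx_n$, as in Yamada's method applied to $g$. It does not suffice for (HPA): consider \eqref{mou} with $f=-2I$ and $T=-I$. This leads to the following question, which we have not found in the literature.
\begin{quote}
\emph{For which pairs $(f,F)$ does (HPA) converge for every nonexpansive $T$, and how does the answer depend on $\{\beta_n\}$?}
\end{quote}

To state our answer, we measure a sequence of vectors or numbers by
\[
[e_n]=\inf\Big\{\tau\ge0:\ \sum_n(\|e_n\|-\tau\alpha_n)^+<\infty\Big\}\in[0,\infty],
\]
and call it \emph{negligible} if $[e_n]=0$. Summable sequences and sequences that are $o(\alpha_n)$ are negligible. In particular (C2) implies
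\begin{enumerate}
\item[(C3)] $\{\alpha_{n+1}-\alpha_n\}$ is negligible.
\end{enumerate}
The controls are of \emph{type} $b\in[0,\infty]$ if $\liminf\beta_n/\alpha_n=b$ and, in case $b<\infty$, (C3) holds. They are of \emph{exact type} $b$ if in addition $\beta_n/\alpha_n\to b$.

A \emph{chain} of length $N$ is a tuple $(u_0,\dots,u_N)$ in $\HH$ with $\langle u_{i+1},u_{j+1}\rangle=\langle u_i,u_j\rangle$ for $0\le i,j<N$. Equivalently, $u_k=U^ku_0$ for an orthogonal operator $U$ on the span of the tuple. We set $\sigma_\infty=\mu$ and, for $0\le b<\infty$,
\begin{gather*}
L_b(q;u,v)=\langle F(q+v)-f(q+u)-g(q),v\rangle+\tfrac b2\|v-u\|^2,\\
\sigma_b=\sup_{N\ge1}\ \inf\ \frac1{N\|u_0\|^2}\sum_{k=0}^{N-1}L_b(q;u_k,u_{k+1}),
\end{gather*}
where the infimum is over $q\in\HH$ and nonzero chains of length $N$. Taking $N=1$ on one side and constant chains on the other gives
\[
\eta-\alpha\le\sigma_0\le\sigma_b\le\mu .
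\]

We prove that $\limsup\|x_n-q^*\|\le[e_n]/\sigma_b$ for controls of type $b$ whenever $\sigma_b>0$, and that this constant is optimal for every affine pair. For \eqref{mou} with $f$ affine, the condition $\sigma_0>0$ says that a restricted numerical radius of the linear part of $f$ is less than $1$. For example, when $f(\xi_1,\xi_2)=(c\xi_2,0)$ on $\mathbb R^2$, the method converges for all $T$ and all negligible errors exactly when $|c|<2$. The results cited above require $|c|<1$.

Section 2 contains the auxiliary lemmas. Section 3 proves the convergence theorem and gives explicit conditions for nonlinear pairs. Section 4 computes $\sigma_b$ and proves the converse for affine pairs. Section 5 gives a necessary and sufficient condition for nonlinear pairs when $Q$ is compact and $T$ may be replaced by approximations.

\section{Preliminaries}

We put $\gamma_n=(1-\beta_n)\alpha_n$. The symbol $\nu_n$ stands for a nonnegative negligible sequence that may change from line to line. Sums and bounded multiples of negligible sequences are negligible, and $\sum_{k\le n}\nu_k=o(\sum_{k\le n}\alpha_k)$. Under (C3), the sequence $(\alpha_{n-1}-2\alpha_n)^+$ is summable, so $\{\nu_{n-1}\}$ is negligible too.

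We begin with a variant of Xu's lemma \cite{Xu02}. That lemma gives $a_n\to0$ if $a_n\ge0$ and $a_{n+1}\le(1-\lambda_n)a_n+\delta_n$, with $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$ and $\sum|\delta_n|<\infty$.

\begin{lemma}\label{xu}
Let $\lambda_n\to0$, $\liminf\lambda_n/\alpha_n>0$ and $\ell\ge0$. If $a_n\ge0$ and
\[
a_{n+1}\le(1-\lambda_n)a_n+\lambda_n\ell+\nu_n(1+a_n)
\]
for large $n$, then $\limsup a_n\le\ell$.
\end{lemma}

\begin{proof}
Given $\varepsilon\in(0,1)$, write $\nu_n\le\varepsilon\lambda_n+\delta_n$ with $\delta_n\geq0$ summable. Put $\lambda_n'=(1-\varepsilon)\lambda_n$ and $\ell'=(\ell+\varepsilon)/(1-\varepsilon)$. For large $n$,
\[
a_{n+1}\le(1-\lambda_n')a_n+\lambda_n'\ell'+\delta_n(1+a_n).
\]
Thus $1+\max(a_n,\ell')$ grows at most by the factor $1+\delta_n$ at step $n$, and $\{a_n\}$ is bounded. Xu's lemma now applies to $(a_n-\ell')^+$. Let $\varepsilon\to0$.
\end{proof}

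The next lemma is a consequence of the demiclosedness principle \cite{BC}: if $z_j\in Q$, $z_j\rightharpoonup z$ and $z_j-Tz_j\to0$, then $z\in C$.

\begin{lemma}\label{demi}
Let $q$ solve (VIP). For each $\varepsilon>0$ there is $M_\varepsilon>0$ such that
\[
\langle g(q),x-q\rangle\ge-\varepsilon(1+\|x-q\|^2)-M_\varepsilon\|x-Tx\|^2\qquad(x\in Q).
\]
\end{lemma}

\begin{proof}
Suppose that $z_j$ violates the inequality with $M_\varepsilon=j$, for every $j$. Then $\{z_j\}$ is bounded and $z_j-Tz_j\to0$. A weak cluster point $z$ belongs to $C$ and satisfies $\langle g(q),z-q\rangle\le-\varepsilon$, a contradiction.
\end{proof}

Part (a) below is the classical estimate behind Baillon's ergodic theorem \cite{Bai}. Part (b) is a uniform version of the known fact that orbits of nonexpansive mappings are asymptotically isometric \cite{DS,Bru}.

\begin{lemma}\label{orbit}
Let $x\in Q$, $q\in C$, $u_k=T^kx-q$ and $R=\|u_0\|$.
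\begin{enumerate}
\item[(a)] The mean $\bar x=\frac1N\sum_{k=1}^NT^kx$ satisfies $\|\bar x-T\bar x\|^2\le4R^2/N$.
\item[(b)] For $m\ge1$ and $\varepsilon>0$ there is $J=J(m,\varepsilon)$ such that, for all but at most $J$ indices $n$, some chain $(v_0,\dots,v_m)$ satisfies $\|v_k\|\le R$ and $\|v_k-u_{n+k}\|\le\varepsilon R$ for $0\le k\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have
\[
N\|\bar x-T\bar x\|^2=\sum_{k=1}^N\big(\|T^kx-T\bar x\|^2-\|T^kx-\bar x\|^2\big).
\]
Since $\|T^kx-\bar x\|\ge\|T^{k+1}x-T\bar x\|$, the sum is at most $\|Tx-T\bar x\|^2\le4R^2$.

(b) We may assume $R>0$. By compactness there is $\delta>0$ with the following property. Any $(m+1)$-tuple in the unit ball of a Euclidean space of dimension at most $m+1$ that satisfies the chain equations up to $\delta$ is within $\varepsilon$ of a chain in that ball. Each term of
\[
V_n=\sum_{0\le i<m}\|u_{n+i}\|^2+\sum_{0\le i<j<m}\|u_{n+i}-u_{n+j}\|^2
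\]
is nonincreasing in $n$, and $V_0\le2m^2R^2$. Hence $V_n-V_{n+1}\le\delta R^2$ for all but at most $2m^2/\delta$ indices. When this inequality holds, polarization shows that $(u_n/R,\dots,u_{n+m}/R)$ satisfies the chain equations up to $\delta$.
\end{proof}

For a function $\varphi$ on $Q$ we write $\varphi_N=\frac1N\sum_{k<N}\varphi\circ T^k$. We shall use the identity
\begin{equation}\label{cob}
\varphi=\varphi_N+G-G\circ T,\qquad G=\sum_{k=0}^{N-1}\Big(1-\frac{k+1}N\Big)\varphi\circ T^k,
\end{equation}
and the following standard case of the mean ergodic theorem.

\begin{lemma}\label{erg}
If $Q$ is compact and $\varphi:Q\to\mathbb R$ is continuous, then $\varphi_N$ converges uniformly to a continuous function $\varphi^*$ with $\varphi^*\circ T=\varphi^*$.
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem, a subsequence $\varphi_{N_j}$ has a uniform limit $\varphi^*$, which is $T$-invariant. Averaging \eqref{cob}, written for $N_j$, gives $\limsup_N\|\varphi_N-\varphi^*\|_\infty\le\|\varphi_{N_j}-\varphi^*\|_\infty$. Let $j\to\infty$.
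\end{proof}

\section{The convergence of (HPA) without the condition $\alpha<\eta$}

The aim of this section is the following theorem.

\begin{theorem}\label{main}
Let the controls be of type $b\in[0,\infty]$ and let $\sigma_b>0$. Then, for all $Q$ and $T$, every sequence generated by (HPA) satisfies
\[
\limsup_{n\to\infty}\|x_n-q^*\|\le\frac{[e_n]}{\sigma_b}.
\]
In particular, $x_n\to q^*$ strongly if the errors are negligible.
\end{theorem}

A single step need not be a contraction here. We therefore correct the squared distance to $q^*$ by a term of order $\alpha_n$, as in the perturbed Lyapunov function method of averaging theory \cite{KY}. With Section 5 in mind, we do so in a wider setting. An \emph{approximation} of $T$ is a sequence of nonexpansive mappings $T_n:Q\to Q$ that fix every point of $C$ and converge to $T$ uniformly on $Q$. We denote by (HPA$'$) the algorithm (HPA) with $T_nx_n$ in place of $Tx_n$.

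\begin{lemma}\label{key}
Let $\{x_n\}$ be generated by (HPA$'$) with controls of type $b$. Let $D\subset C$ be nonempty, bounded, closed and convex, and let $d=\operatorname{dist}(\cdot,D)$. For real numbers $0\le c\le b$, $s>0$ and $0<r<\frac12$, put
\[
\Phi(x)=\langle F(Tx)-f(x),Tx-P_Dx\rangle+\tfrac c2\|Tx-x\|^2-s\,d(x)^2 .
\]
Suppose that there is $N\ge1$, with $N=1$ if $b=\infty$, such that
\begin{equation}\label{hyp}
\Phi_N(x_n)\ge-sr\,(1+d(x_n)^2)\quad\text{for all large }n.
\end{equation}
Then
\[
\limsup_{n\to\infty}\,(1+d(x_n)^2)\le\frac{1+[e_n]^2/s^2}{1-2r}.
\]
\end{lemma}

\begin{proof}
We may take a real number $\tau>[e_n]$. Then $(\|e_n\|-\tau\alpha_n)^+$ is summable, $e_n\to0$, and $\{\|e_n\|^2\}$ is negligible. Set
\begin{gather*}
d_n=d(x_n),\quad R_n=(1+d_n^2)^{1/2},\quad p_n=P_Dx_n,\quad y_n=T_nx_n,\\
h_n=F(y_n)-f(x_n),\quad w_n=P_Q(y_n-\alpha_nh_n+e_n),\quad\rho_n=\|w_n-x_n\|.
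\end{gather*}
As $D$ is bounded, all these quantities, and also $R_{n+1}$, are $O(R_n)$. Moreover $\|y_n-Tx_n\|\to0$ and $\|w_n-Tx_n\|=o(R_n)$. Hence
\[
\langle h_n,y_n-p_n\rangle=\Phi(x_n)+sd_n^2-\tfrac c2\rho_n^2+o(R_n^2).
\]
Since $\|y_n-p_n\|\le d_n$, we also have
\begin{align*}
\|w_n-p_n\|^2&\le d_n^2-2\alpha_n\langle h_n,y_n-p_n\rangle+2\tau\alpha_nd_n+\nu_nR_n^2,\\
d_{n+1}^2\le\|x_{n+1}-p_n\|^2&=\beta_nd_n^2+(1-\beta_n)\|w_n-p_n\|^2-\beta_n(1-\beta_n)\rho_n^2 .
\end{align*}
Put $\theta_n=(\beta_n-c\alpha_n)^+$. Because $c\le b$, we have $\beta_n-c\alpha_n=\theta_n+o(\alpha_n)$. Combining these relations with $2\tau d_n\le sd_n^2+\tau^2/s$ gives
\begin{equation}\label{one}
d_{n+1}^2\le(1-s\gamma_n)d_n^2+\frac{\tau^2}s\gamma_n-2\gamma_n\Phi(x_n)-(1-\beta_n)\theta_n\rho_n^2+\nu_nR_n^2 .
\end{equation}

Let $G$ be given by \eqref{cob} for $\varphi=\Phi$. It is a finite linear combination of inner products of Lipschitz mappings. So, for some constant $M$,
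\[
|G(x)|\le M(1+d(x)^2),\qquad|G(x)-G(x')|\le M(1+d(x)+d(x'))\|x-x'\|.
\]
Both $\|x_{n+1}-Tx_n\|$ and $\beta_n\|x_n-Tx_n\|$ are at most $\beta_n\rho_n+o(R_n)=\theta_n\rho_n+o(R_n)$. Therefore
\[
(1-\beta_n)\big(G(x_n)-G(Tx_n)\big)=G(x_n)-G(x_{n+1})+O(\theta_n\rho_nR_n)+o(R_n^2).
\]
Since $\limsup\beta_n<1$, Young's inequality bounds any term $O(\alpha_n\theta_n\rho_nR_n)$ by $(1-\beta_n)\theta_n\rho_n^2+O(\alpha_n^2R_n^2)$. Thus \eqref{cob} and \eqref{hyp} yield, for large $n$,
\begin{equation}\label{two}
\begin{split}
-2\gamma_n\Phi(x_n)\le{}&2sr\gamma_nR_n^2-2\alpha_n\big(G(x_n)-G(x_{n+1})\big)\\
&+(1-\beta_n)\theta_n\rho_n^2+\nu_nR_n^2 .
\end{split}
\end{equation}

Now put $a_n=R_n^2-2\alpha_nG(x_n)$, so that $a_n/R_n^2\to1$. We have $|\alpha_{n+1}-\alpha_n||G(x_{n+1})|\le\nu_nR_n^2$. This follows from (C3) if $b<\infty$, and from $G=0$ if $b=\infty$. Substituting \eqref{two} into \eqref{one}, we obtain
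\[
a_{n+1}\le\big(1-s(1-2r)\gamma_n\big)a_n+s\gamma_n(1+\tau^2/s^2)+\nu_na_n
\]
for large $n$. Apply Lemma \ref{xu} and let $\tau\downarrow[e_n]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\mu\ge\sigma_b>0$, the solution $q=q^*$ exists. Fix $0<s<\sigma_b$ and take $T_n=T$ and $D=\{q\}$. We show that, for each $r\in(0,\frac12)$, there are $c$ and $N$ allowed in Lemma \ref{key} such that
\begin{equation}\label{goal}
\Phi_N(x)\ge-sr(1+R^2)\quad\text{for all }x\in Q,\text{ where }R=\|x-q\|.
\end{equation}
The theorem then follows on letting $r\downarrow0$ and $s\uparrow\sigma_b$. Below, $M$ is independent of $x$, $N$ and $\varepsilon$.

Suppose first that $b<\infty$, and take $c=b$. With the notation of Lemma \ref{orbit},
\[
\Phi_N(x)=\frac1N\sum_{n<N}\ell(u_n,u_{n+1})+\langle g(q),\bar x-q\rangle,
\]
where $\ell(u,v)=L_b(q;u,v)-s\|u\|^2$. Since $s<\sigma_b$, there is $m$ such that $\sum_{k<m}\ell(v_k,v_{k+1})\ge0$ for every chain of length $m$. On the set $\|u\|,\|v\|\le R$, the function $\ell$ is bounded by $MR^2$ and is $MR$-Lipschitz in each variable. By Lemma \ref{orbit}(b),
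\[
\frac1m\sum_{k<m}\ell(u_{n+k},u_{n+k+1})\ge-2M\varepsilon R^2
\]
for all but at most $J(m,\varepsilon)$ indices $n$. The mean of the left side over $n<N$ differs from $\frac1N\sum_{n<N}\ell(u_n,u_{n+1})$ by at most $2mMR^2/N$. Using also Lemmas \ref{demi} and \ref{orbit}(a), we get
\[
\Phi_N(x)\ge-M\Big(2\varepsilon+\frac{J+2m}N\Big)R^2-\varepsilon(1+R^2)-\frac{4M_\varepsilon}NR^2 .
\]
Choosing $\varepsilon$ small and then $N$ large gives \eqref{goal}.

Suppose now that $b=\infty$, and take $N=1$. In this case the averaging step controls $\rho=\|x-Tx\|$ directly, as in \cite{Mai}. We have
\begin{align*}
\Phi(x)&\ge\langle g(x),x-q\rangle-sR^2-M(1+R)\rho+\tfrac c2\rho^2\\
&\ge-\varepsilon(1+R^2)-M(1+R)\rho+(\tfrac c2-M_\varepsilon)\rho^2,
\end{align*}
by $s<\mu$ and Lemma \ref{demi}, with $M$ independent of $c$. Choosing $\varepsilon$ small and then $c$ large gives \eqref{goal}.
\end{proof}

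\begin{remark}\upshape
Theorem \ref{main} contains the result of \cite[Theorem 4.1]{MB} recalled in the introduction, and needs no condition on the variation of $\{\beta_n\}$. In \cite{MB} the mappings are defined only on $Q$, but this makes no difference. If $F$ is $\kappa$-Lipschitz, extend $f$ and $I-tF$ to $\HH$ by Kirszbraun's theorem. The resulting extension of $F$ has monotonicity constant at least $\eta-t\kappa^2/2$, which exceeds $\alpha$ for small $t>0$.
\end{remark}

Here are two conditions that do not involve $\eta$. For $\mu>0$, put
\[
b^*=\frac{\alpha^2}{2\mu}\quad\text{if }\mu\le\alpha,\qquad b^*=\alpha-\frac\mu2\quad\text{if }\mu\ge\alpha .
\]

\begin{corollary}\label{expl}
Let $\mu>0$, let the controls be of type $b$, and let the errors be negligible. Then $x_n\to q^*$ in each of the following cases:
\begin{enumerate}
\item[(a)] $b>b^*$;
\item[(b)] $f$ is the gradient of a convex function. In this case $\sigma_b=\mu$ for every $b\geq0$.
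\end{enumerate}
\end{corollary}

\begin{proof}
We may assume $b<\infty$. By the definition of $\mu$,
\[
L_b(q;u,v)\ge\mu\|v\|^2+\langle f(q+v)-f(q+u),v\rangle+\tfrac b2\|v-u\|^2 .
\]
Taking $N=1$ and $t=\|v-u\|/\|v\|$, we get
\begin{equation}\label{lower}
\sigma_b\ge\min_{0\le t\le2}\big(\mu-\alpha t+\tfrac b2t^2\big).
\end{equation}
The right side is positive exactly when $b>b^*$, which proves (a).

For (b), write $f(q+u)-f(q)=\nabla h(u)$ with $h$ convex and $h(0)=0$, and put $H(u)=\langle\nabla h(u),u\rangle-h(u)$. Convexity gives $0\le H(u)\le\alpha\|u\|^2$ and $\langle\nabla h(v)-\nabla h(u),v\rangle\ge H(v)-H(u)$. Summing along a chain, we get $\sigma_b\ge\mu-\alpha/N$ for every $N$.
\end{proof}

\section{The study of the affine case}

In this section $Q=\HH$, and we fix controls of exact type $b\in[0,\infty]$. We call $(f,F)$ \emph{convergent} if, for every $T$, all sequences generated by (HPA) with negligible errors converge strongly to one point $q(T)$. We call it \emph{$K$-stable}, where $0<K<\infty$, if moreover $\limsup\|x_n-q(T)\|\le K[e_n]$ for every $T$ and every generated sequence. We call it \emph{stable} if it is $K$-stable for some $K$.

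We extend operators to the complexification of $\HH$, whose inner product is taken linear in the first variable. Let $\Sigma$ be the set of its unit vectors $v$ such that $v=\bar v$ or $v\perp\bar v$. For $v=x+iy$, the condition $v\perp\bar v$ means that $x\perp y$ and $\|x\|=\|y\|$.

\begin{theorem}\label{aff}
Let $f$ and $F$ be affine, with linear parts $A$ and $B$.
\begin{enumerate}
\item[(i)] If $b<\infty$, then
\[
\sigma_b=\inf_{v\in\Sigma}\big(\re\langle Bv,v\rangle+b-|\langle Av,v\rangle+b|\big).
\]
\item[(ii)] The pair is $K$-stable if and only if $K\sigma_b\ge1$.
\item[(iii)] If $\sigma_b<0$, the pair is not convergent. If $\dim\HH<\infty$, it is convergent if and only if $\sigma_b>0$.
\end{enumerate}
\end{theorem}

The proof shows that it suffices to test linear mappings $T$ of rank at most two. An \emph{elementary rotation} is a pair $(E,S)$, where either $E$ is a one-dimensional subspace and $S=\pm I$, or $E$ is a two-dimensional subspace and $S\ne\pm I$ is a rotation of $E$. For bounded operators $A,B$ and $b<\infty$, put
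\[
t_b(E,S)=\frac1{\dim E}\operatorname{tr}\big(P_E(B+bI)|_E-S^{-1}P_E(A+bI)|_E\big).
\]
For $b=\infty$ we admit only lines with $S=I$, and put $t_\infty=t_0$.

Each elementary rotation has an eigenvector $v\in\Sigma$, with eigenvalue $\lambda$. The pairs that occur are those with $v$ real and $\lambda=\pm1$, and those with $v\perp\bar v$, $|\lambda|=1$ and $\lambda\ne\pm1$. For a real operator $X$ and $v=x+iy$, we have $\re\langle Xv,v\rangle=\langle Xx,x\rangle+\langle Xy,y\rangle$. Hence, for $b<\infty$,
\begin{equation}\label{tv}
t_b(E,S)=\re\big(\langle Bv,v\rangle+b-\bar\lambda(\langle Av,v\rangle+b)\big).
\end{equation}

\begin{lemma}\label{form}
For an affine pair, $\sigma_b=\inf t_b(E,S)$. The infimum is attained if $\dim\HH<\infty$.
\end{lemma}

\begin{proof}
For $b=\infty$ this is the definition of $\mu$. Let $b<\infty$. If $\|u\|=\|v\|$, then $L_b(q;u,v)=\langle(B+bI)v-(A+bI)u,v\rangle$. So we may assume $b=0$. Put $t_*=\inf t_0(E,S)$. For a plane with $S=\pm I$, the trace formula gives the mean of the values of two lines. Such planes can therefore be added without changing the infimum or its attainment, and in finite dimension the enlarged family is compact. This proves the second assertion.

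The mean of $\frac1N\sum_{k<N}L_0(0;S^ku,S^{k+1}u)$ over the unit vectors $u\in E$ equals $t_0(E,S)$. Hence $\sigma_0\le t_*$.

For the reverse inequality, fix $\varepsilon\in(0,1)$. Choose smooth real functions $\phi_1,\dots,\phi_p$ on the unit circle with $\sum\phi_j^2=1$, each $\phi_j$ supported in an arc $I_j$ of length at most $\varepsilon$. Choose $\lambda_j\in I_j$, equal to $1$ or $-1$ if $I_j$ contains that point. Consider a chain $u_k=U^ku_0$ of length $N$ with $\|u_0\|=1$. Compress $A$ and $B$ to its span and put $X=B-U^{-1}A$.

Let $v$ be in the range of $\phi_j(U)$. We claim that
\[
\re\langle(B-\bar\lambda_jA)v,v\rangle\ge t_*\|v\|^2 .
\]
If $\lambda_j=\pm1$, this follows by treating the real and imaginary parts of $v$ separately. Otherwise $I_j$ is disjoint from its conjugate. Since $U$ is real, $v$ and $\bar v$ then lie in orthogonal spectral subspaces of $U$, and the claim follows from \eqref{tv}. As $\|Uv-\lambda_jv\|\le\varepsilon\|v\|$, we deduce that
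\begin{equation}\label{loc}
\re\langle Xv,v\rangle\ge(t_*-\varepsilon\|A\|)\|v\|^2 .
\end{equation}

Put $\pi(Y)=\frac1N\sum_{k<N}\langle Yu_k,u_k\rangle$. Shifting the index gives $|\pi(U^mY)-\pi(YU^m)|\le2|m|\|Y\|/N$ for $m\in\mathbb Z$. The Fourier coefficients of $\phi_j$ satisfy $\sum_m|m\hat\phi_j(m)|<\infty$. Taking $Y=X\phi_j(U)$, we find
\[
\pi(X)=\sum_j\pi\big(X\phi_j(U)^2\big)=\sum_j\pi\big(\phi_j(U)X\phi_j(U)\big)+O(1/N),
\]
with a constant independent of the chain. By \eqref{loc},
\[
\frac1N\sum_{k<N}L_0(q;u_k,u_{k+1})=\pi(X)+O(1/N)\ge t_*-\varepsilon\|A\|-O(1/N).
\]
Let $N\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{lemma}\label{grow}
Let $t_b(E,S)<0$ and $T=SP_E$. If $n_0$ is large enough, every solution of
\[
x_{n+1}=\beta_nx_n+(1-\beta_n)Tx_n+\gamma_n(Ax_n-BTx_n)\qquad(n\ge n_0)
\]
with $x_{n_0}\in E\setminus\{0\}$ satisfies $\|x_n\|\to\infty$.
\end{lemma}

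\begin{proof}
Identify $E$ with $\mathbb R$ or $\mathbb C$, and $S$ with multiplication by $\lambda$. We have $\beta_n(I-S)=\gamma_nb(I-S)+o(\gamma_n)$, where $b(I-S)$ means $0$ if $b=\infty$. Put $\zeta_n=P_Ex_n$ and $r_n=\|x_n-\zeta_n\|/|\zeta_n|$. As long as $\zeta_n\ne0$ and $r_n\le1$,
\[
\zeta_{n+1}=\lambda\zeta_n+O(\alpha_n|\zeta_n|),\qquad r_{n+1}\le\beta_nr_n+O(\alpha_n).
\]
For large $n_0$, induction gives $\zeta_n\ne0$ and $r_n\le1$ for all $n\ge n_0$, and then $r_n\to0$. Therefore
\[
\zeta_{n+1}=S(\zeta_n-\gamma_nY\zeta_n)+o(\gamma_n|\zeta_n|),
\]
where $Y=S^{-1}P_EBS-S^{-1}P_EA+b(I-S^{-1})$ acts on $E$ and has trace $t_b\dim E$. Write $Y\zeta=y\zeta+y'\bar\zeta$, with $\re y=t_b$, and with $y'=0$ if $E$ is a line. Setting $\chi_n=\bar\zeta_n/\zeta_n$, we get
\[
\log|\zeta_{n+1}|-\log|\zeta_n|=-\gamma_n\big(t_b+\re(y'\chi_n)+o(1)\big).
\]
If $E$ is a plane, then $b<\infty$, $\gamma_n/\alpha_n\to1$, $\lambda^2\ne1$, and $(1-\bar\lambda^2)\chi_n=\chi_n-\chi_{n+1}+o(1)$. Summation by parts and (C3) give $\sum_{k=n_0}^n\gamma_k\chi_k=o(\sum_{k=n_0}^n\gamma_k)$. So in all cases $\log|\zeta_{n+1}|=(-t_b+o(1))\sum_{k=n_0}^n\gamma_k\to\infty$.
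\end{proof}

The last lemma of this section does not require the pair to be affine.

\begin{lemma}\label{feed}
Let $g(0)=0$, and let $f$ and $F$ have Fr\'echet derivatives $A$ and $B$ at $0$. For an elementary rotation $(E,S)$, put $T=SP_E$, $t=t_b(E,S)$ and
\[
\Delta(x)=f(x)-F(Tx)-Ax+BTx .
\]
Suppose that all sequences generated for this $T$ with finitely many nonzero errors tend to $0$. Then, for each $\delta>0$, some generated sequence satisfies
\[
\limsup\|x_n\|\ge\delta,\qquad[e_n]\le t^+\delta+\sup_{\|x\|\le\delta}\|\Delta(x)\| .
\]
\end{lemma}

\begin{proof}
Let $s_j=t^++1/j$. The choice
\begin{equation}\label{fb}
e_n=\alpha_n(s_jTx_n-\Delta(x_n))
\end{equation}
turns (HPA) into the recursion of Lemma \ref{grow} for $(A,B-s_jI)$. For these operators the value of $(E,S)$ is $t-s_j<0$.

We construct the errors in stages $j=1,2,\dots$. In stage $j$, first take $e_n=0$ until $\|x_n\|\le2^{-j}$, $\beta_n\le\frac12(1+\limsup\beta_k)$, and $n$ is large enough for Lemma \ref{grow} applied to $(A,B-s_jI)$. This takes finitely many steps by hypothesis. Next, use one error of norm $O(2^{-j})$ to place $x_{n+1}$ in $E$ with norm $2^{-j}\delta$. Finally, use \eqref{fb} as long as $\|x_n\|<\delta$. By Lemma \ref{grow}, this also takes finitely many steps. The single errors are summable, and \eqref{fb} is used only when $\|x_n\|<\delta$. Both assertions follow.
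\end{proof}

\begin{proof}[Proof of Theorem \ref{aff}]
Part (i) follows from Lemma \ref{form} by taking the infimum over $\lambda$ in \eqref{tv}. The sufficiency assertions in (ii) and (iii) follow from Theorem \ref{main}.

Suppose that the pair is convergent, and let $T=SP_E$. A sequence generated for $(A,B)$ with errors $e_n$ is the difference of two sequences generated for $(f,F)$, with errors $e_n$ and $0$. So it tends to $0$ if the errors are negligible. Lemma \ref{feed} applies to $(A,B)$, with $\Delta=0$, and shows that $t_b(E,S)>0$. If the pair is $K$-stable, the same argument gives $Kt_b(E,S)\ge1$. Lemma \ref{form} completes the proof.
\end{proof}

We now specialize to the viscosity method. Put
\[
\varrho(A)=\sup_{v\in\Sigma}|\langle Av,v\rangle| .
\]
This is at most the numerical radius of the complexification of $A$, and hence at most $\|A\|$. Real vectors $v$ show that the symmetric part of $A$ has norm at most $\varrho(A)$. Vectors $v\perp\bar v$ give the same bound for the skew part. Thus
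\begin{equation}\label{rad}
\tfrac12\|A\|\le\varrho(A)\le\|A\| .
\end{equation}

\begin{corollary}\label{visc}
Let $F=I$ and $\beta_n=0$.
\begin{enumerate}
\item[(a)] If $f$ is affine with linear part $A$, then $(f,I)$ is stable if and only if $\varrho(A)<1$, and the best constant is then $1/(1-\varrho(A))$. In finite dimension, the same condition is equivalent to convergence.
\item[(b)] If $f$ is Fr\'echet differentiable and $(f+u,I)$ is stable for every constant $u\in\HH$, then $f$ is $2$-Lipschitz. The constant $2$ is optimal when $\dim\HH\ge2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Here $\sigma_0=1-\varrho(A)$, so Theorem \ref{aff} applies.

(b) Given $p\in\HH$, choose $u=p-f(p)$ and move the origin to $p$. Then $g(0)=0$. For $T=SP_E$ the zero sequence is generated without errors, so $q(T)=0$. Lemma \ref{feed} and $K$-stability give $\delta\le K(t_0(E,S)^+\delta+o(\delta))$ as $\delta\to0$. Hence $t_0(E,S)\ge1/K$ for all $(E,S)$, so $\varrho(f'(p))<1$. By \eqref{rad}, $\|f'(p)\|<2$.

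For optimality, let $Ax=c\langle x,a_2\rangle a_1$ with $a_1,a_2$ orthonormal. Then $\|A\|=|c|$, while $|\langle Av,v\rangle|\le|c|/2$ for every complex unit vector $v$. By (a), the pairs $(A+u,I)$ are stable whenever $|c|<2$.
\end{proof}

\begin{remark}\upshape
The threshold $b^*$ in Corollary \ref{expl} is optimal for all $\alpha,\mu>0$. Let $0\le b\le b^*$, and let $t>0$ attain the minimum in \eqref{lower}. In $\HH=\mathbb C$, choose $\lambda$ and $a$ with $|\lambda|=1$, $|1-\lambda|=t$ and $a(1-\bar\lambda)=-\alpha t$. The mappings $f(z)=az$ and $F(z)=(\mu+a)z$ have the prescribed constants. The chains $u_k=\lambda^k$ give $\sigma_b\le\mu-\alpha t+bt^2/2\le0$, so the pair is not convergent.
\end{remark}

\section{The study of the compact case}

For nonlinear mappings, it is not enough to check the condition of Section 4 on all derivatives. Let $Q$ be the closed unit disc of $\mathbb C$, and let
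\[
f(z)=\tfrac i4(3z+\bar z^3)
\]
near $Q$. Then $f(Q)\subset Q$ and $f'(z)h=\frac{3i}4(h+\bar z^2\bar h)$. In the definition of $\varrho(f'(z))$, real vectors contribute $\frac34|z|^2$ and the other vectors of $\Sigma$ contribute $\frac34$. So $\varrho(f'(z))=\frac34$ throughout $Q$. Nevertheless $f(i^n)=i^{n+1}$, and therefore $x_n=i^n$ solves \eqref{mou} for $Tz=iz$.

The right condition involves whole orbits. From now on $Q$ is compact and the controls are of exact type $b<\infty$. A \emph{helix} is a sequence $z=\{z_k\}_{k\ge0}$ in $Q$ with $\|z_{i+1}-z_{j+1}\|=\|z_i-z_j\|$ for all $i,j$. Its \emph{centre} is $z^\circ=\lim\frac1N\sum_{k<N}z_k$, and we put
\[
\mathcal M_b(z)=\lim_{N\to\infty}\frac1N\sum_{k<N}\Big(\langle F(z_{k+1})-f(z_k),z_{k+1}-z^\circ\rangle+\tfrac b2\|z_{k+1}-z_k\|^2\Big).
\]
Lemma \ref{helix} below shows that both limits exist.

\begin{theorem}\label{cpt}
The following assertions are equivalent.
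\begin{enumerate}
\item[(i)] For every nonexpansive $T:Q\to Q$, all sequences generated by (HPA$'$), with any approximation of $T$ and any negligible errors, converge to one and the same point.
\item[(ii)] The pair $(f,F)$ satisfies both of the following conditions:
\begin{enumerate}
\item[(M)] for distinct $x,y\in Q$, $\langle g(y),x-y\rangle\ge0$ implies $\langle g(x),x-y\rangle>0$;
\item[(H)] $\mathcal M_b(z)>0$ for every nonconstant helix $z$.
\end{enumerate}
\end{enumerate}
When they hold, the limit is the unique solution of (VIP).
\end{theorem}

Condition (M) is the usual strict pseudomonotonicity of $g$ on $Q$.

\begin{lemma}\label{helix}
Let $z$ be a helix and let $Z$ be its closed convex hull. There is an affine isometry $U:Z\to Z$ with $Uz_k=z_{k+1}$. The centre $z^\circ$ exists and is the only fixed point of $U$. For continuous $\varphi:Q^2\to\mathbb R$, the means $\frac1N\sum_{k<N}\varphi(z_{n+k},z_{n+k+1})$ converge, uniformly in $n$, to a limit independent of $n$.
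\end{lemma}

\begin{proof}
A distance-preserving map between subsets of a Hilbert space extends to an affine isometry of their closed convex hulls. This gives $U$. Apply Lemma \ref{erg} to $U$ and to linear functionals. The means $\frac1N\sum_{k<N}U^kx$ converge weakly, hence strongly by compactness. Their limit is a continuous, affine, $U$-invariant function of $x$. It is therefore constant on $\{z_k\}$, and so on $Z$. Its value $z^\circ$ is fixed by $U$, and any fixed point equals its own means and thus equals $z^\circ$. For the last assertion, apply Lemma \ref{erg} to $x\mapsto\varphi(x,Ux)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cpt}]
\emph{(ii) implies (i).} We first show that $\operatorname{dist}(x_n,C)\to0$. Put
\[
\Psi(x)=\langle F(Tx)-f(x),Tx-P_Cx\rangle+\tfrac b2\|Tx-x\|^2,\qquad\Lambda(x)=\operatorname{dist}(x,C)^2,
\]
and let $\Psi^*$ and $\Lambda^*$ be given by Lemma \ref{erg}. Let $x\in Q$, let $z_0$ be a cluster point of $\{T^nx\}$, and put $z_k=T^kz_0$. For $p\in C$, the sequences $\|T^{n+i}x-T^{n+j}x\|$ and $\|T^nx-p\|$ are nonincreasing in $n$. Hence $z$ is a helix and $\|z_k-p\|$ does not depend on $k$. By Lemma \ref{orbit}(a), $z^\circ\in C$. Expanding $\|(z_k-z^\circ)+(z^\circ-p)\|^2$ and averaging over $k$ now gives
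\[
\|z_k-p\|^2=\|z_k-z^\circ\|^2+\|z^\circ-p\|^2\qquad(p\in C).
\]
Thus $P_Cz_k=z^\circ$. Since $\Psi^*$ and $\Lambda^*$ are continuous and invariant,
\[
\Psi^*(x)=\Psi^*(z_0)=\mathcal M_b(z),\qquad\Lambda^*(x)=\Lambda^*(z_0)=\|z_0-z^\circ\|^2 .
\]
By (H), these two numbers are both zero or both positive. Given $r\in(0,\frac12)$, compactness therefore provides $s>0$ with $\Psi^*-s\Lambda^*\ge-sr/2$ on $Q$. By uniform convergence, $(\Psi-s\Lambda)_N\ge-sr$ for some $N$. Lemma \ref{key}, with $D=C$ and $c=b$, gives $\limsup\Lambda(x_n)\le2r/(1-2r)$. Hence $\Lambda(x_n)\to0$.

Schauder's theorem, applied to $P_C(I-g)$ on $C$, gives a solution $q$ of (VIP). By (M), $\langle g(x),x-q\rangle>0$ for $x\in C\setminus\{q\}$, so $q$ is the only solution. Given $r$, choose $s>0$ with
\[
\langle g(x),x-q\rangle-s\|x-q\|^2\ge-sr/2\qquad(x\in C).
\]
On $C$, the left side equals the function $\Phi$ of Lemma \ref{key} for $D=\{q\}$ and $c=0$. By uniform continuity, $\Phi(x_n)\ge-sr$ for large $n$. Applying that lemma with $N=1$ and letting $r\downarrow0$ gives $x_n\to q$.

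\smallskip
\emph{(i) implies (M).} If (M) fails for $x\ne y$, then both points solve (VIP) for $T=P_{[x,y]}$. Let $q$ be either of them. Theorem \ref{main} applies to the pair $\tilde f\equiv q-g(q)$, $\tilde F=I$, whose solution is $q$. It gives an error-free sequence $x_n\to q$. The same sequence is generated for $(f,F)$ with the errors
\[
e_n=\alpha_n\big(q-g(q)-Tx_n+F(Tx_n)-f(x_n)\big)=o(\alpha_n).
\]
So both $x$ and $y$ occur as limits, and (i) fails.

\smallskip
\emph{(i) implies (H).} Let $z$ be a nonconstant helix with $\mathcal M_b(z)\le0$. Move the origin to $z^\circ$, so that $\|z_k\|=R>0$ for all $k$. The mapping $T=UP_Z:\HH\to Z$ is nonexpansive and has $0$ as its only fixed point. It satisfies $T(tz_k)=tz_{k+1}$ for $t\in[0,1]$. We construct a generated sequence with $x_n-z_n\to0$. It cannot converge, because $\|z_{n+1}-z_n\|$ is a positive constant.

Put $h_n=F(z_{n+1})-f(z_n)$ and
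\[
\psi_n=\langle h_n,z_{n+1}\rangle+\tfrac b2\|z_{n+1}-z_n\|^2-\mathcal M_b(z).
\]
Define $\ell_0=0$ and $\ell_{n+1}=(1-\alpha_n)\ell_n+\alpha_n\psi_n$. We claim that $\ell_n\to0$. Given $\varepsilon>0$, Lemma \ref{helix} and \eqref{cob} allow us to write $\psi_n=m_n+G_n-G_{n+1}$, with $|m_n|\le\varepsilon$ and $\{G_n\}$ bounded. By (C3), the numbers $a_n=|\ell_n+\alpha_nG_n|$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\varepsilon\alpha_n+\nu_n$. Lemma \ref{xu} proves the claim.

The sequence $\delta_n=\sup_{k\ge n}(\sqrt{\alpha_k}+2|\ell_k|/R^2)$ is nonincreasing and tends to $0$, so its increments are summable. Define $t_n\ge0$ by $t_n^2=(1-\delta_n-2\ell_n/R^2)^+$. Then $t_n\to1$, $1-t_n\ge\sqrt{\alpha_n}/2$, and
\begin{equation}\label{tn}
R^2t_{n+1}^2\le R^2t_n^2-2\alpha_n\psi_n+\nu_n .
\end{equation}
Starting from $x_0=z_0$, set
\[
y_n=t_nz_{n+1},\qquad w_n=P_Q(y_n-\alpha_nh_n),\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)w_n .
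\]
Since $y_n\in Q$ and $\beta_n\to0$, we have $w_n-y_n=O(\alpha_n)$ and $x_n-z_n\to0$.

The vector $v_n=y_n-\alpha_nh_n-w_n$ is $O(\alpha_n)$, and the projection inequality gives $\langle v_n,z_{n+1}-w_n\rangle\le0$. Hence
\[
(1-t_n)\langle v_n,z_{n+1}\rangle\le\langle v_n,w_n-y_n\rangle=O(\alpha_n^2),
\]
so that $\langle v_n,y_n\rangle\le O(\alpha_n^{3/2})$. It follows that
\[
\|w_n\|^2\ge\|y_n\|^2-2\langle\alpha_nh_n+v_n,y_n\rangle\ge R^2t_n^2-2\alpha_n\langle h_n,z_{n+1}\rangle-o(\alpha_n).
\]
Using $\beta_n=b\alpha_n+o(\alpha_n)$, then $\mathcal M_b(z)\le0$, and finally \eqref{tn}, we obtain
\begin{align*}
\|x_{n+1}\|^2&=\beta_n\|x_n\|^2+(1-\beta_n)\|w_n\|^2-\beta_n(1-\beta_n)\|w_n-x_n\|^2\\
&=\|w_n\|^2-b\alpha_n\|z_{n+1}-z_n\|^2+o(\alpha_n)\\
&\ge R^2t_n^2-2\alpha_n\psi_n-o(\alpha_n)\ \ge\ R^2t_{n+1}^2-\nu_n .
\end{align*}
Thus, with $t_n'=\min(t_n,\|x_n\|/R)$, the sequence $\{t_n-t_n'\}$ is negligible.

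For large $n$, take the rotation in the plane of $x_n$ and $z_n$ that sends $x_n/\|x_n\|$ to $z_n/R$, and extend it by the identity on the orthogonal complement. If the two vectors are parallel, take the identity. Let $V_n$ be this operator multiplied by $Rt_n'/\|x_n\|$. Then $\|V_n\|\le1$, $V_nx_n=t_n'z_n$ and $\|V_n-I\|\to0$. For the remaining indices let $V_n=I$.

The mappings $T_n=TV_n|_Q$ form an approximation of $T|_Q$, and $T_nx_n=t_n'z_{n+1}$ for large $n$. The sequence $\{x_n\}$ is generated by (HPA$'$) with
\[
e_n=y_n-\alpha_nh_n-\alpha_nf(x_n)-(I-\alpha_nF)T_nx_n=(t_n-t_n')z_{n+1}+o(\alpha_n).
\]
These errors are negligible, so (i) fails.
\end{proof}

\begin{remark}\upshape
Two cases are not settled here. First, (M) and (H) are sufficient for (HPA) itself, but our proof that (H) is necessary uses approximations of $T$. We do not know an exact condition for nonlinear pairs when $T_n=T$ is imposed. Second, an affine pair with $\sigma_b=0$ is never stable, but in infinite dimension we do not decide whether it is convergent when the infimum in Lemma \ref{form} is not attained.
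\end{remark}

\begin{thebibliography}{99}
\bibitem{Bai} J.-B. Baillon, Un th\'eor\`eme de type ergodique pour les contractions non lin\'eaires dans un espace de Hilbert, C. R. Acad. Sci. Paris 280 (1975), 1511--1514.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.
\bibitem{Bru} R. E. Bruck, On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak $\omega$-limit set, Israel J. Math. 29 (1978), 1--16.
\bibitem{CAY} L.-C. Ceng, Q. H. Ansari and J.-C. Yao, Some iterative methods for finding fixed points and for solving constrained convex minimization problems, Nonlinear Anal. 74 (2011), 5286--5302.
\bibitem{DS} C. M. Dafermos and M. Slemrod, Asymptotic behavior of nonlinear contraction semigroups, J. Funct. Anal. 13 (1973), 97--106.
\bibitem{FL} P. Firmino and L. Leu\c{s}tean, Quantitative results on a generalized viscosity approximation method, arXiv:2512.09968.
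\bibitem{Hal} B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957--961.
\bibitem{KY} H. J. Kushner and G. G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed., Springer, 2003.
\bibitem{Mai} P.-E. Maing\'e, The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces, Comput. Math. Appl. 59 (2010), 74--79.
\bibitem{MX} G. Marino and H.-K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 318 (2006), 43--52.
\bibitem{MB} R. May and Z. BinAli, On the strong convergence of a perturbed algorithm to the unique solution of a variational inequality problem, arXiv:2102.05861.
\bibitem{Mou} A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46--55.
\bibitem{Sul} E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454.
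\bibitem{Suz} T. Suzuki, Moudafi's viscosity approximations with Meir--Keeler contractions, J. Math. Anal. Appl. 325 (2007), 342--352.
\bibitem{Tia} M. Tian, A general iterative algorithm for nonexpansive mappings in Hilbert spaces, Nonlinear Anal. 73 (2010), 689--694.
\bibitem{Wit} R. Wittmann, Approximation of fixed points of nonexpansive mappings, Arch. Math. 58 (1992), 486--491.
\bibitem{Xu02} H.-K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240--256.
\bibitem{Xu04} H.-K. Xu, Viscosity approximation methods for nonexpansive mappings, J. Math. Anal. Appl. 298 (2004), 279--291.
\bibitem{Yam} I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in \emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}, North-Holland, 2001, 473--504.
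\end{thebibliography}
\end{document}
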